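\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\phi}{\varphi}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Algorithmic statistics: the price of finding a model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model for data $x$ is a finite set containing $x$. Among models of a given
size, algorithmic statistics prefers those of least Kolmogorov complexity.
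Vereshchagin and Milovanov studied strong models, which a short total program
computes from $x$. A statistician can be content with less: it is enough that
the total program outputs a \emph{program} for the model. For the model $\{x\}$
this costs almost nothing, by the theorem on short lists with short programs.
We ask what it costs when the model treats a part of the data as noise.

Our first result identifies the worst-case cost with a one-way communication
complexity, for every computable class of $2^{\poly(n)}$ models. The error in
the parameters is $O(\eps+\log n)$ for total programs of length $\eps$.

Our second result computes the cost for Euclidean balls of fixed mean square
radius in a fine $n$-dimensional grid. Let $\kappa>0$ be fixed. If $x$ lies in a
ball of complexity $\kappa n$, then from $x$ one can compute a list of
polynomial size that includes a program of length $\rho n+o(n)$ for a ball of
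the same radius containing $x$, where
$$
\rho=\kappa+\tfrac12\log_2\bigl(1+\sqrt{1-4^{-\kappa}}\bigr).
$$
In the worst case no total program of length $o(n)$ achieves a smaller $\rho$.
For strong models the optimal value is $\kappa+\frac12$. We also prove a lower
bound for Hamming balls. Thus the theorem on short lists with short programs
does not extend to lossy compression.
\end{abstract}

\section{Introduction}

We begin with the notions needed to state the question. The survey~\cite{vs}
gives the background. Logarithms are binary unless written as $\ln$, the length
of a string $x$ is $l(x)$, and $\Lambda$ is the empty string.

\subsection{Algorithmic information theory}

Fix a partial computable function $D(p,y)$ that simulates every other such
function when a suitable prefix is added to $p$. The \emph{complexity}
$C(x\cnd y)$ is the least $l(p)$ with $D(p,y)=x$, and $C(x)=C(x\cnd\Lambda)$.
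If $D(p,\Lambda)=x$, then $p$ is a \emph{program for $x$}. The \emph{total
conditional complexity} $CT(x\cnd y)$ is the least $l(p)$ such that $D(p,y)=x$
and $D(p,y')$ is defined for all $y'$. Finite sets and rational vectors are
identified with their codes.

A shortest program for $x$ cannot be computed from $x$. However, Bauwens,
Makhlin, Vereshchagin and Zimand showed that one can come very close.

\begin{theorem}[\cite{bmvz}]\label{lists}
There is an algorithm that maps every string $x$ to a list of $O(l(x)^2)$
strings, one of which is a program for $x$ of length $C(x)+O(1)$.
\end{theorem}

Bauwens and Zimand~\cite{bz} developed this into a lossless compressor that,
given a target length, competes with all others. In this sense computability of
the compressor is free in lossless compression.

\subsection{Strong models and normal objects}

A \emph{model} for $x$ is a finite set $A\ni x$. It is good if both $C(A)$ and
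$\log|A|$ are small. The best trade-off between these parameters is always
attained by certain universal models, cut out of the enumeration of all strings
of bounded complexity~\cite{gtv,vs}. Such models are of no use to a
statistician, who in general cannot obtain them from the data by a procedure
that is sure to halt.

For this reason Vereshchagin~\cite{nkv} called a model \emph{$\eps$-strong} if
$CT(A\cnd x)\le\eps$. A string is \emph{normal} if restricting attention to
strong models leaves its trade-off essentially unchanged. Vereshchagin
constructed strings that are far from normal. Milovanov~\cite{mil} proved that
normal strings realize every admissible trade-off, and that the best strong
models of a normal string need not be among the universal ones.

\subsection{Models of restricted type}\label{restricted}

In practice models come from a class chosen in advance. The corresponding
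theory is due to Vereshchagin and Vit\'anyi~\cite{rdf}. If the class consists of
the balls of a given radius, then the least complexity of a model for $x$ is a
value of the \emph{rate-distortion function} of $x$, that is, the optimal length
of a lossy code for $x$.

We use the following setting. The data belong to a set $X_n$ of strings of
length $\poly(n)$. A \emph{small class} is a sequence of nonempty families
$\A_n$ of nonempty subsets of $X_n$ with $\log|\A_n|\le\poly(n)$. The lists of
$X_n$ and $\A_n$ must be computable from $n$. We often omit the index $n$. An
\emph{$\A$-model} is a model that belongs to $\A$.

\begin{example}
A cylinder consists of all $n$-bit strings with a given prefix. Cylinders form a
small class, and a cylinder is $O(\log n)$-strong for each of its elements.
Milovanov's construction of normal strings~\cite{mil} rests on this fact.
Hamming balls also form a small class. Here a string lies in exponentially many
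balls, and it is not clear how to choose a simple one.
\end{example}

\subsection{Strong programs and our results}

The definition of a strong model asks the total program to list all elements of
the model. To propose a hypothesis, or to compress the data, it suffices to
write down a program for the model. The running time of that program may be
arbitrary.

\begin{definition}
Let $B$ be a model for $x$. A program $p$ for $B$ is \emph{$\eps$-strong} (for
$x$) if $CT(p\cnd x)\le\eps$.
\end{definition}

If an algorithm maps each $x$ to a list of $2^\eps$ strings, then every member
of the list has total complexity at most $\eps+O(1)$ given $x$. So lower bounds
for strong programs apply to all methods of model selection that halt, even to
those that return many candidates.

An $\eps$-strong model $B$ for $x\in X_n$ has an $O(\eps+\log n)$-strong program
of length $C(B)+O(\eps+\log n)$. Indeed, take the first $x'\in X_n$ that the
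total program maps to $B$, apply Theorem~\ref{lists} to $x'$, and append the
total program to the result. Hence our requirement is weaker than that
of~\cite{nkv,mil}.

Assume that $x$ has an $\A$-model of complexity $k$. How long must a strong
program for an equally good model be? For cylinders and singletons the answer is
about $k$. We obtain the following answers for other classes, all in the worst
case over $x$.

Our first result (Theorem~\ref{general}) applies to every small class. The
optimal length is the number of bits that Alice, who knows $x$, must send to
Bob, who knows $2^k$ models one of which contains $x$, so that Bob can name some
model for $x$. They may share random bits. For the class of all finite sets this
equivalence fails (Theorem~\ref{allsets}).

Our second and main result (Theorem~\ref{euclid}) solves the problem for
Euclidean balls in dimension $n$. Suppose that $x$ can be described with mean
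square error $d$ by $\kappa$ bits per coordinate, and that we want a strong
program with error $d'$. For fixed $\kappa,d,d'$ the optimal number $\rho$ of
bits per coordinate is given by
\begin{equation}\label{main}
1-4^{-\kappa}=(1-4^{-\rho})(1-t\,4^{-\rho}),\qquad
t=d/d',\quad 4^\rho>\max\{1,t\}.
\end{equation}
For $d'=d$ this is the formula in the abstract. For example, $\kappa=0.01$ gives
$\rho\approx0.09$. As $\kappa\to0$ we have $\rho\sim\sqrt{\kappa/(2\ln2)}$. Hence
computable lists of size $2^{o(n)}$ cannot approximate the best lossy code
within any constant factor. For Hamming balls we prove a lower bound only
(Theorem~\ref{hamming}).

Our last result (Theorem~\ref{strong}) gives the optimal rate for strong models
in the same Euclidean setting. It is $\kappa+\frac12\log(1+t)$, and
$$
\kappa<\rho<\kappa+\tfrac12\log(1+t).
$$
So having a model, finding its program and finding the model itself have three
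different prices.

The closest earlier work is the following. The paper~\cite{bmvz} reduces
Theorem~\ref{lists} to on-line matching, and Theorem~\ref{general} follows that
pattern with sets in place of strings. An overhead of about half a bit per
coordinate is familiar from universal quantization of random
sources~\cite{ziv,zf,kz}. The upper bound in Theorem~\ref{strong} adapts that
idea to individual data. The expression
$-\frac12\log(1-a(1-4^{-\rho}))$ is known as the rate of a Gaussian channel with
a relay ignorant of the codebook~\cite{sssk}, where $a$ is the squared
correlation between input and output. Our hard instance is such a channel with
$a\approx1-t4^{-\rho}$. We prove that this instance is the worst among all
codebooks, and that the resulting rate is attained without shared randomness
and with a codebook that can only be enumerated. A different price of
universality, where the decoder does not know the metric, is studied
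in~\cite{hop}.

\section{Strong programs and sketches}

Fix two small classes $\A$ and $\B$ on the same sets $X=X_n$. The data are known
to have a simple $\A$-model, and we look for a $\B$-model. The parameters
$k,R,\eps$ are natural numbers bounded by a fixed polynomial in $n$.

For a map $f\colon X\to\{0,1\}^R$ and a probability distribution $\mu$ on $X$ let
$$
\val(f,\mu)=\sum_{m\in\{0,1\}^R}\ \max_{B\in\B}\ \mu(f^{-1}(m)\cap B).
$$
This is the largest probability of naming a $\B$-model for a $\mu$-random $x$
when only $f(x)$ is known.

\begin{definition}
A \emph{sketch of length $R$} is a random map $f\colon X\to\{0,1\}^R$. It is
\emph{$(k,\eps)$-good} if $\E_f\val(f,\mu)\ge2^{-\eps}$ for every $\mu$ whose
support is covered by $2^k$ members of $\A$.
\end{definition}

This is a one-way protocol with shared randomness, in distributional form. The
definition does not involve computability.

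\begin{theorem}\label{general}
1) There is an algorithm that, given $n,k,R,\eps$ and $x\in X_n$, outputs
$2^{2\eps}\poly(n)$ strings of length $R+2\eps+O(\log n)$ with the following
property. If a $(k+1,\eps)$-good sketch of length $R$ exists and $x$ has an
$\A$-model of complexity at most $k$, then one of the strings is a program for a
$\B$-model for $x$. This program is $(2\eps+O(\log n))$-strong.

2) For some constant $c$ the following holds. Assume that every $x$ with an
$\A$-model of complexity at most $k+\eps+c\log n$ has an $\eps$-strong program
of length at most $R$ for a $\B$-model. Then there is a $(k,\eps+1)$-good sketch
of length $R+1$.
\end{theorem}

Throughout the paper $f_1,\dots,f_J$ denote the maps on $X_n$ computed by those
programs of length at most $\eps$ that halt on all of $X_n$. We have
$J<2^{\eps+1}$. This list can be found from $n,\eps,J$, so its complexity is at
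most $\eps+O(\log n)$. If $CT(p\cnd x)\le\eps$, then $p=f_j(x)$ for some $j$.

\begin{proof}[Proof of item 2]
Replace by $\Lambda$ all values of the $f_j$ that are longer than $R$, and
encode the values by $R+1$ bits. Choosing $j$ uniformly we get a sketch. Assume
that it is not $(k,\eps+1)$-good. By continuity this is witnessed by some
$A_1,\dots,A_{2^k}\in\A$ and a rational $\mu$. The first such witness can be
found from the list of the $f_j$ and the parameters. Hence
$C(A_i)\le k+\eps+c\log n$ for all $i$. By the assumption, for every $x$ in the
support of $\mu$ some $f_j(x)$ is a program for a $\B$-model for $x$. So the
guess $m\mapsto D(m,\Lambda)$ succeeds with probability at least
$1/J>2^{-\eps-1}$, a contradiction.
\end{proof}

There are two obstacles to item 1. First, the shared random bits must be
removed. Newman's argument~\cite{newman} does not apply directly, since Bob has
doubly exponentially many inputs. Second, Bob needs the whole list of simple
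models, while a decompressor never knows that its list is complete. The next two
lemmas deal with these obstacles.

Let $E_1,\dots,E_M$ be subsets of $X$, called \emph{cells}. A pair $(i,B)$ with
$B\in\B$ \emph{serves} the elements of $E_i\cap B$. The \emph{load} of a set of
pairs is the largest number of its pairs with the same $i$. We use the Chernoff
bounds in the following form: a binomial or Poisson variable $Z$ with mean $m$
satisfies $\Pr[Z\le m/2]\le e^{-m/8}$, and $\Pr[Z\ge a]\le2^{-a}$ for $a\ge6m$.

\begin{lemma}\label{sparse}
Let an integer $N\ge30$ be an upper bound for $\log|X|$, $\log|\B|$, $R$ and
$\eps$. Put $L=2000N^32^\eps$ and $M=L2^R$. If there is a $(k,\eps)$-good sketch
of length $R$, then there are cells $E_1,\dots,E_M$ such that:

1) every $x\in X$ lies in at most $6L$ cells;

2) every union of at most $2^k$ members of $\A$ can be served with load at most
$6LN$.
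\end{lemma}

\begin{proof}
Let $E=f^{-1}(m)$, where $f$ is the sketch and $m\in\{0,1\}^R$ is uniform and
independent of $f$. For $Z\subseteq X$ put
$$
\phi_E(Z)=\max_{B\in\B}|Z\cap E\cap B|,\qquad q(Z,h)=\Pr[\phi_E(Z)\ge h].
$$
Take independent copies $E_1,\dots,E_M$ of $E$. As $\Pr[x\in E]=2^{-R}$, item 1
fails with probability at most $2^{N-6L}<1/4$. Consider also this property:
\begin{quote}
$(*)$ if $Z\ne\varnothing$ and an integer $h\ge1$ satisfy $Mq(Z,h)\ge24N|Z|$,
then $\phi_{E_i}(Z)\ge h$ for at least $Mq(Z,h)/2$ indices $i$.
\end{quote}
Only $h\le|Z|$ matter, so $(*)$ fails with probability at most
$\sum_{z\ge1}z2^{Nz}e^{-3Nz}<1/4$. Fix cells that satisfy item 1 and $(*)$.

Let $S\ne\varnothing$ be covered by $2^k$ members of $\A$. We claim that
\begin{equation}\label{sum}
\sum_{i=1}^M\phi_{E_i}(S)\ge|S|.
\end{equation}
The sketch works for the uniform distribution on $S$, and therefore
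$$
\sum_{j=1}^{|S|}q(S,j)=\E\,\phi_E(S)\ge2^{-\eps-R}|S|.
$$
Since $\sum_{j\le|S|}1/j\le N$, some $j$ satisfies
$q(S,j)\ge2^{-\eps-R}|S|/(Nj)$, that is,
$$
Mq(S,j)\ge2000N^2|S|/j.
$$
If $j\le8N$, then $(*)$ applies to $S$ and $j$ and gives~\eqref{sum}.

Let $j>8N$. Form $Z$ by keeping each element of $S$ independently with
probability $8N/j$. Each of the following events has probability at least $3/4$.

(a) $|Z|\le32N|S|/j$. This is Markov's inequality.

(b) $q(Z,4N)\ge q(S,j)/2$. Indeed, for a fixed $E$ with $\phi_E(S)\ge j$ the
probability of $\phi_E(Z)<4N$ is at most $e^{-N}<1/8$, and Markov's inequality
applies.

(c) Every $i$ with $\phi_{E_i}(Z)\ge4N$ has $\phi_{E_i}(S)>j/12$. Indeed, if
$|S\cap E_i\cap B|\le j/12$, then $|Z\cap E_i\cap B|\ge4N$ with probability at
most $2^{-4N}$. The number of pairs $(i,B)$ is at most
$2000N^32^{3N}<2^{4N}/4$.

Fix $Z$ satisfying (a)--(c). It is nonempty by (b), and
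$$
Mq(Z,4N)\ge1000N^2|S|/j\ge24N|Z|.
$$
By $(*)$ and (c), at least $500N^2|S|/j$ terms in~\eqref{sum} exceed $j/12$.
This proves the claim.

Now let $S$ be the part of the given union that is not yet served. For every $i$
add a pair $(i,B)$ that attains $\phi_{E_i}(S)$. By~\eqref{sum} and item 1,
these pairs serve at least $|S|/(6L)$ elements of $S$. After $6LN$ rounds at
most $2^Ne^{-N}<1$ elements remain.
\end{proof}

\begin{lemma}[Proved in Appendix]\label{online}
Let cells $E_1,\dots,E_M$ and integers $\lambda\ge1$,
$N_1\ge\log(8M|\B||X|)$ be given. An adversary presents distinct elements of $X$
one by one. At each moment the set presented so far can be served with load at
most $\lambda$. Then there is a strategy that serves each element before the
next one arrives, never removes a pair, and keeps the load at most
$25\lambda N_1^3$. It can be found by exhaustive search.
\end{lemma}

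\begin{proof}[Proof of item 1 of Theorem~\ref{general}]
Take $N=\poly(n)$ and find the first sequence of cells that satisfies the
conclusion of Lemma~\ref{sparse} for $k+1$. This is a finite search. If it
fails, output the empty list. Otherwise find the strategy of Lemma~\ref{online}
for $\lambda=6LN$ and $N_1=O(N)$.

Consider the following process. Enumerate the members of $\A$ of complexity at
most $k$ and present their elements to the strategy, skipping repetitions. There
are fewer than $2^{k+1}$ such members, so the assumption of Lemma~\ref{online}
holds. Let $p_{ij}$ be the program that runs this process, waits for the $j$th
pair of the form $(i,B)$, and prints $B$. Here $j\le25\lambda N_1^3$. The program
consists of a fixed prefix, the parameters and the numbers $i,j$. So it can be
written down without running the process, and its length is
$R+2\eps+O(\log n)$.

Output all $p_{ij}$ with $x\in E_i$. Their number is at most
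$6L\cdot25\lambda N_1^3=2^{2\eps}\poly(n)$. If $x$ has an $\A$-model of complexity
at most $k$, then $x$ is eventually served, and the list contains a required
program. A total program obtains it from $x$ using the parameters and its
position in the list.
\end{proof}

The bound on the number of models cannot be dropped. Let both $\A$ and $\B$
consist of all nonempty sets of at most $2^{n/2}$ strings of length $n$. A
uniformly random map to $\{0,1\}^{k+1}$ is a $(k,1)$-good sketch, because with
probability at least $1/2$ the value $f(x)$ is shared by at most $2^{n/2}$ points
of the support of $\mu$. Nevertheless strong programs may do no better than
cylinders. The following theorem extends the construction of strange strings
from~\cite{nkv} to strong programs.

\begin{theorem}[Proved in Appendix]\label{allsets}
For every even $n$ and every $\eps\le n$ there is $x\in\{0,1\}^n$ with a model of
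size at most $2^{n/2}$ and complexity $2\eps+O(\log n)$, such that every
$\eps$-strong program for a model of size at most $2^{n/2}$ is longer than
$n/2-2$.
\end{theorem}

\section{Euclidean balls}

For $z\in\RR^n$ let $\|z\|^2=\frac1n\sum z_i^2$. Let $X_n$ be the set of vectors
in $[-n,n]^n$ whose coordinates are multiples of $1/n$. A \emph{$d$-ball} is a
set $\{x\in X_n\mid\|x-y\|^2\le d\}$ with $y\in X_n$. For a fixed rational $d$
the $d$-balls form a small class.

\begin{theorem}\label{euclid}
Fix positive rationals $\kappa,d,d'$, and let $\rho$ be the solution
of~\eqref{main}.

1) There is an algorithm that maps $x\in X_n$ to a list of $\poly(n)$ strings of
length $\rho n+O(\sqrt{n\log n})$. If $x$ lies in a $d$-ball of complexity at
most $\kappa n$, then one of them is a program for a $d'$-ball containing $x$.
This program is $O(\log n)$-strong.

2) For all large $n$ and all $\eps\le n$ there is $x\in X_n$ in a $d$-ball of
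complexity at most $\kappa n$ such that every $\eps$-strong program for a
$d'$-ball containing $x$ has length at least
$\rho n-O(\sqrt{n(\eps+\log n)})$.
\end{theorem}

The hidden constants depend on $\kappa,d,d'$. We prove item 1 here and item 2 in
the next section. In both cases $\A$ is the class of $d$-balls and $\B$ is the
class of $d'$-balls.

Put $s=4^\rho$ and $K(u)=u/(1+t-t/u)$. Then
$1-1/K(u)=(1-1/u)(1-t/u)$. So on $u>\max\{1,t\}$ the function $K$ has positive
derivative and grows from $1$ to $\infty$. Equation~\eqref{main} says that
$K(s)=4^\kappa$. In particular, its solution is unique, and
$4^\kappa<s<4^\kappa(1+t)$.

We need some more notation. Let $\hat z$ be a point of $X_n$ nearest to $z$. Then
$\|\hat z-\hat u\|\le\|z-u\|+1/n$. Let $V(b)$ be the volume of
$\{z\in\RR^n\mid\|z\|^2\le b\}$. It is proportional to $b^{n/2}$ and does not
exceed $(2\pi eb)^{n/2}$. Let $G$ be a standard Gaussian vector, independent of
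the other variables. Put
$$
\eta=8\sqrt{(\eps+\log n)/n},\qquad \beta=5e^{-\eta^2n/32}.
$$
Thus $\beta\le5\cdot2^{-\eps}/n^2$. For $\eta<1$, $z\in\RR^n$ and $w>0$ the usual
tail bounds for the $\chi^2$ and normal distributions give
\begin{equation}\label{conc}
\Pr\Bigl[\,\bigl|\|z+\sqrt w\,G\|^2-\|z\|^2-w\bigr|>\eta(\|z\|^2+w)\Bigr]
\le4e^{-\eta^2n/32}.
\end{equation}

The sketch will let Bob recover a noisy copy of $x$. The next lemma shows that
he can remove enough of the noise, however the balls are placed.

\begin{lemma}\label{estimate}
Let $\xi$ be a random element of a union of $2^k$ $d$-balls, and let
$U=\xi+\sqrt w\,G$. Then
$$
\E\|\xi-\E(\xi\cnd U)\|^2\le w-\frac{4^{-k/n}w^2}{d+w}.
$$
\end{lemma}

\begin{proof}
Let $q$ be the density of $U$, let $h(U)=-\int q\ln q$, and let
$I=\E\sum_i(\partial_i\ln q(U))^2$ be the Fisher information. Stam's
inequality~\cite{stam,dct} states that $I\ge2\pi e\,n\,e^{-2h(U)/n}$.

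Differentiating $q$ we get $\E(\xi\cnd U)-U=w\nabla\ln q(U)$. The vector
$\xi-\E(\xi\cnd U)$ is orthogonal to all functions of $U$, so
$$
w=\E\|\xi-U\|^2=\E\|\xi-\E(\xi\cnd U)\|^2+w^2I/n.
$$
Let $Y$ be the center of the first ball that contains $\xi$. It takes at most
$2^k$ values, and $\E\|U-Y\|^2\le d+w$. A Gaussian has the largest entropy for a
given second moment. Hence
$$
h(U)\le k\ln2+h(U-Y)\le k\ln2+\tfrac n2\ln(2\pi e(d+w)).
$$
Thus $I/n\ge4^{-k/n}/(d+w)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{euclid}]
Let $k=\lfloor\kappa n\rfloor+1$, and assume that $n$ is large. By
Theorem~\ref{general} it is enough to construct a
$(k,\lceil\log n\rceil)$-good sketch of length $R=\rho n+O(\sqrt{n\log n})$. In
this proof $\eta$ and $\beta$ are taken with $\eps=0$.

\emph{Step 1: The noise level.}
Let $w_0=d's/(s-1)$. The equality $K(s)=4^\kappa$ gives
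\begin{equation}\label{w0}
4^\kappa(1+d/w_0)=s.
\end{equation}
Therefore the function $g(w)=w-4^{-\kappa}w^2/(d+w)$ satisfies
$g(w_0)=w_0(1-1/s)=d'$. Also $g'\ge1-4^{-\kappa}>0$. Put $w=w_0-n^{-1/2}$. For this
$w$ the bound of Lemma~\ref{estimate} is $g(w)+O(1/n)$, which is at most
$d'-2c_1n^{-1/2}$ for a constant $c_1>0$. By Markov's inequality,
$$
\|\xi-\E(\xi\cnd U)\|^2\le d'-c_1n^{-1/2}
$$
with probability $\Omega(n^{-1/2})$. In this case the $d'$-ball centered at the
grid point nearest to $\E(\xi\cnd U)$ contains $\xi$.

\emph{Step 2: The sketch.}
We transmit $U$ by rejection sampling with hashing, as in~\cite{br}; see
also~\cite{le}. Take a Poisson process of unit intensity on the triples
$(u,h,r)\in\RR^n\times\RR_+\times\RR_+$. Give its points independent uniform
labels from $\{0,1\}^R$. Let $\psi$ be the density of $\sqrt w\,G$. Among the
points with $h\le\psi(u-x)$ select the one with the least $r$, and let $f(x)$ be
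its label. The map $f$ does not depend on the balls. For each $x$ the selected
$u$ is distributed as $x+\sqrt w\,G$, and the selected $r$ is exponential with
mean $1$.

\emph{Step 3: Decoding.}
Let $\xi$ be a random element of a union of $2^k$ $d$-balls, independent of the
process. Let $Q$ consist of the triples in which $u$ is within squared distance
$(1+\eta)(d+w)$ of one of the centers, $r\le n$, and
$$
h\le(2\pi w)^{-n/2}e^{-(1-\eta)n/2}.
$$
Apply~\eqref{conc} to the distances from the selected $u$ to $\xi$ and to the
center of a ball containing $\xi$. It shows that the selected point lies in $Q$
except with probability $2\beta+e^{-n}$. By~\eqref{w0} the volume of $Q$ is at
most
$$
n\,2^k(1+d/w)^{n/2}\bigl((1+\eta)e^\eta\bigr)^{n/2}
=2^{\rho n+O(\sqrt{n\log n})}.
$$
Choose $R$ so that $2^R$ exceeds this bound by a factor of about $n^2$. The
selection does not depend on the labels. Hence the probability that another
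point of $Q$ has the label $f(\xi)$ is $O(n^{-2})$.

So from $f(\xi)$ and the labelled process Bob recovers the selected $u$ with
probability $1-O(n^{-2})$. By Step 1 he names a $d'$-ball containing $\xi$ with
probability $\Omega(n^{-1/2})-O(n^{-2})\ge1/n$. For each outcome of the labelled
process his probability of success is at most $\val(f,\mu)$, where $\mu$ is the
distribution of $\xi$. Thus the sketch is good.
\end{proof}

\section{Lower bounds}

Here is an informal reading of~\eqref{main}. With $\rho$ bits per coordinate one
can quantize, with error $d'$, a ball of squared radius $v=4^\rho d'$. Scatter
$2^{\kappa n}$ centers at random so that the data fill a slightly larger ball.
Then quantization alone fails, and the message has to identify the center. The
squared correlation between the center and the data is $1-d/v=1-t4^{-\rho}$.
Between the data and the message it is at most $1-4^{-\rho}$. Identification
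requires the product of the two to be at least $1-4^{-\kappa}$.

The proof rests on two lemmas. Let $(\xi,Y)$ be a pair of random variables, and
write $P(E\cnd Y)$ for $\Pr[\xi\in E\cnd Y]$. A finite family $\mathcal P$ of
disjoint measurable sets is \emph{$(\tau,\alpha)$-light} if
$$
\sum_{E\in\mathcal P}\Pr[\xi\in E\text{ and }P(E\cnd Y)>\tau]\le\alpha.
$$

\begin{lemma}\label{codebook}
Let $\mathcal P$ be $(\tau,\alpha)$-light. Let $\mathcal Q$ be a nonempty finite
family of measurable sets, each of which is a subset of a member of
$\mathcal P$ and contains $\xi$ with probability at most $\gamma$. Take
independent copies $Y_1,\dots,Y_{2^k}$ of $Y$ and put
$\nu=2^{-k}\sum_jP(\,\cdot\cnd Y_j)$. Then the largest $\nu$-measure of a union of
at most $M$ members of $\mathcal Q$ has expectation at most
$$
\alpha+2M\gamma+M\tau2^{-k}\ln|\mathcal Q|.
$$
\end{lemma}

\begin{proof}
For $Q\in\mathcal Q$ with $Q\subseteq E\in\mathcal P$, let $Z_j(Q)=P(Q\cnd Y_j)$
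if $P(E\cnd Y_j)\le\tau$, and $Z_j(Q)=0$ otherwise. Let $W_j$ be the sum of those
$P(E\cnd Y_j)$, $E\in\mathcal P$, that exceed $\tau$. Then $\E W_j\le\alpha$, and
each union in question has measure at most
$$
2^{-k}\sum_jW_j+M2^{-k}\max_Q\sum_jZ_j(Q).
$$
As $e^u\le1+2u$ on $[0,1]$, we have $\E e^{Z_j(Q)/\tau}\le e^{2\gamma/\tau}$.
Independence and Jensen's inequality give
$$
\E\max_Q\sum_jZ_j(Q)\le\tau\ln\sum_Q\prod_j\E e^{Z_j(Q)/\tau}
\le\tau\ln|\mathcal Q|+2^{k+1}\gamma.
$$
Substituting this in the previous expression proves the lemma.
\end{proof}

For the second lemma we use the Riesz rearrangement
inequality~\cite[Theorem 3.7]{ll}. For a centered spherical Gaussian density
$\psi$ it says that, among sets $E,F$ of given volumes,
$\int_E\int_F\psi(y-z)\,dy\,dz$ is largest when both are balls centered at the
origin. Rearrangement was used for a related purpose in~\cite{wbo}.

\begin{lemma}\label{light}
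Let $0<d_0<v$, $a=1-d_0/v$ and $\eta<1$. Let $\xi$ be uniform in the ball
$\Omega=\{z\in\RR^n\mid\|z\|^2\le v\}$, and let $Y=a\xi+\sqrt{ad_0}\,G$. Then:

1) $\|\xi-Y\|^2\le(1+\eta)d_0$ with probability at least $1-\beta$;

2) every finite family of disjoint measurable subsets of $\Omega$, each of
volume at most $V(b)$, is $(\tau,3\beta)$-light for
$$
\tau=\frac1\beta\left(\frac{(1+\eta)\,b}{(1-\eta)^2(ab+d_0)}\right)^{n/2}.
$$
\end{lemma}

\begin{proof}
We have $(1-a)^2v+ad_0=d_0$ and $a^2v+ad_0=av$. So~\eqref{conc} gives item 1, and
also $\Pr[\|Y\|^2>(1+\eta)av]\le\beta$. Let $q$ be the density of $Y$ and let
$q_0=\beta/V((1+\eta)av)$. It follows that $\Pr[q(Y)<q_0]\le2\beta$.

Let $E$ be a member of the family, of volume $V(b')$ with $0<b'\le b$. Put
$$
F=\{y\mid P(E\cnd y)\,q(y)>\tau q_0\}.
$$
The integral of $P(E\cnd y)q(y)$ is $\Pr[\xi\in E]=(b'/v)^{n/2}$. The ratio
$b/(ab+d_0)$ increases with $b$. Hence the volume of $F$ is at most
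$$
\frac{V((1+\eta)ab')}{\tau\beta}\le V\bigl((1-\eta)^2(a^2b'+ad_0)\bigr).
$$
Apply the Riesz inequality to $aE$ and $F$. For $\zeta$ uniform in
$\{z\mid\|z\|^2\le b'\}$ it gives
$$
\Pr[Y\in F\cnd\xi\in E]\le
\Pr\bigl[\|a\zeta+\sqrt{ad_0}\,G\|^2\le(1-\eta)^2(a^2b'+ad_0)\bigr].
$$
The event $\|\zeta\|^2<(1-\eta)b'$ has probability
$(1-\eta)^{n/2}\le e^{-\eta^2n/32}$. Outside this event we use~\eqref{conc}. So
the right-hand side is at most $\beta$.

If $P(E\cnd Y)>\tau$, then $q(Y)<q_0$ or $Y\in F$. Summing over the disjoint sets
$E$, we obtain the bound $2\beta+\beta$.
\end{proof}

All our lower bounds have the error term $O(\eta n)$. They are trivial when
$\eta$ exceeds a fixed positive constant, so we assume that $\eta$ is small. From
now on $k=\lfloor\kappa n-\eps-c\log n\rfloor$, where $c$ is a large enough
constant. Note that $k=\kappa n-O(\eta n)$ and $1/\beta=2^{O(\eta n)}$.

\begin{proof}[Proof of item 2 of Theorem~\ref{euclid}]
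Let $R=\lfloor(\rho-c_2\eta)n\rfloor$, where the constant $c_2$ is chosen below.
By item 2 of Theorem~\ref{general} it suffices to show that no sketch of length
$R$ is $(k,\eps+1)$-good.

\emph{Step 1: The parameters.}
Let $u=4^{R/n}$. As $\eta$ is small, $\max\{1,t\}<u<s$. Take $(\xi,Y)$ from
Lemma~\ref{light} with
$$
b=(1+\eta)d',\qquad v=ub,\qquad d_0=(1-2\eta)d.
$$
Then $d_0<v$, the ball $\Omega$ lies in $[-n,n]^n$, and $V(b)/V(v)=2^{-R}$. We have
$(ab+d_0)/b=1+t-t/u+O(\eta)$, and hence
$$
\tau2^R=K(u)^{n/2}\,2^{O(\eta n)}.
$$
The hidden constant does not depend on $c_2$. Since $K(s)=4^\kappa$ and $K'(s)>0$,
we can choose $c_2$ so that
\begin{equation}\label{small}
\tau2^{R-k}\le2^{-\eta n}.
\end{equation}

\emph{Step 2: A fixed map.}
Let $f\colon X_n\to\{0,1\}^R$. Cut the sets $\{z\in\Omega\mid f(\hat z)=m\}$ into
pieces of volume at most $V(b)$, using at most $M=2^{R+1}$ pieces in total. The
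family $\mathcal P$ of pieces is $(\tau,3\beta)$-light. Let $\mathcal Q$ consist of
the sets $\{z\in E\mid\hat z\in B\}$, where $E\in\mathcal P$ and $B$ is a
$d'$-ball. Then $\ln|\mathcal Q|=O(n\log n)$, and we can take
$$
\gamma=V\bigl((\sqrt{d'}+1/n)^2\bigr)/V(v)=O\bigl(2^{-R}(1+\eta)^{-n/2}\bigr).
$$
Let $\nu$ be the random measure of Lemma~\ref{codebook}, and let $\hat\nu$ be its
image under $z\mapsto\hat z$. The number $\val(f,\hat\nu)$ is the $\nu$-measure of
a union of at most $M$ members of $\mathcal Q$. By Lemma~\ref{codebook}
and~\eqref{small}, for large $n$,
$$
\E\val(f,\hat\nu)\le3\beta+O\bigl((1+\eta)^{-n/2}\bigr)+O(2^{-\eta n}n\log n)
\le5\beta.
$$

\emph{Step 3: A sketch.}
The last bound remains true for a random $f$ independent of the $Y_j$. Let $S$ be
the union of the $d$-balls with centers $\hat Y_1,\dots,\hat Y_{2^k}$. By item 1
of Lemma~\ref{light}, $\|\hat\xi-\hat Y\|^2\le d$ except with probability $\beta$.
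So $\E\hat\nu(X_n\setminus S)\le\beta$. Fix the $Y_j$ so that
$$
\E_f\val(f,\hat\nu)+\hat\nu(X_n\setminus S)\le6\beta,
$$
and let $\mu$ be $\hat\nu$ conditioned on $S$. Then
$\E_f\val(f,\mu)\le6\beta/(1-6\beta)<2^{-\eps-1}$. Thus the sketch is not good.
\end{proof}

The same method applies to binary strings. Let $H$ be the binary entropy
function. The next theorem shows that the loss is linear in $n$ whenever
$\eps=o(n)$ and $\kappa<1-H(d)$.

\begin{theorem}\label{hamming}
Fix rationals $\kappa>0$ and $0<d<1/2$. For all large $n$ and all $\eps\le n$
there is $x\in\{0,1\}^n$ in a Hamming ball of radius $dn$ and complexity at most
$\kappa n$, such that every $\eps$-strong program for a Hamming ball of radius
$dn$ containing $x$ has length at least
$$
n\min\Bigl\{\frac{\kappa}{(1-2d)^2},\ 1-H(d)\Bigr\}-O(\sqrt{n(\eps+\log n)}).
$$
\end{theorem}

\begin{proof}
Let $r$ denote the minimum in the statement, and let
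$R=\lfloor(r-c_2\eta)n\rfloor$. Let $\xi$ be uniform in $\{0,1\}^n$. Obtain $Y$ by
flipping each bit of $\xi$ independently with probability $d-\eta$. By
Hoeffding's inequality their distance exceeds $dn$ with probability at most
$\beta$.

Put $\theta=1-2(d-\eta)$. In place of rearrangement we use hypercontractivity, in
the spirit of~\cite{ag}. The Bonami--Beckner inequality~\cite{od} states that the
$L^{1+\eta}$-norm of $\E(g(\xi)\cnd Y)$ is at most the $L^{1+\theta^2\eta}$-norm of
$g(\xi)$. For a set $E$ of probability $p\le2^{-R}$ it gives
$$
\Pr[\xi\in E,\ P(E\cnd Y)>\tau]\le\tau^{-\eta}\,\E P(E\cnd Y)^{1+\eta}
\le p\,\bigl(\tau^{-1}p^{(1-\theta^2)/(1+\theta^2\eta)}\bigr)^\eta.
$$
So a family of disjoint sets of this size is $(\tau,\beta)$-light for
$$
\tau=\beta^{-1/\eta}\,2^{-R(1-\theta^2)/(1+\theta^2\eta)}.
$$
Here $\tau2^R=2^{(1-2d)^2R+O(\eta n)}$, so~\eqref{small} holds for large $c_2$. A
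Hamming ball of radius $dn$ has probability at most $\gamma=2^{-(1-H(d))n}$, and
$2^R\gamma\le2^{-\eta n}$. Now Steps 2 and 3 of the previous proof apply, with
pieces of cardinality at most $2^{n-R}$ and with no rounding.
\end{proof}

\section{The price of a strong model}

We return to the grid $X_n$ and to strong models in the sense of~\cite{nkv,mil}.

\begin{theorem}\label{strong}
Fix positive rationals $\kappa,d,d'$, and let $t=d/d'$ and
$\sigma=\kappa+\frac12\log(1+t)$.

1) If $x\in X_n$ lies in a $d$-ball of complexity at most $\kappa n$, then some
$d'$-ball of complexity at most $\sigma n+O(\log n)$ is an $O(\log n)$-strong
model for $x$.

2) For all large $n$ and all $\eps\le n$ there is $x\in X_n$ in a $d$-ball of
complexity at most $\kappa n$ with the following property. Every $\eps$-strong
model for $x$, of any shape, that has no more elements than the largest
$d'$-ball has complexity at least $\sigma n-O(\sqrt{n(\eps+\log n)})$.
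\end{theorem}

\begin{proof}
1) Compute from $n$ a rational $b$ with $d'-O(1/n)\le b\le(\sqrt{d'}-1/n)^2$. Let
$\Gamma$ be a Poisson process of intensity $n^2/V(b)$ in a cube that contains all
points within distance $\sqrt{d'}$ of $X_n$. For large $n$, with positive
probability the following holds for all $x,y\in X_n$:

(a) at most $6n^2$ points $u\in\Gamma$ satisfy $\|u-x\|^2\le b$;

(b) at most $6n^2(1+d/b)^{n/2}$ points $u\in\Gamma$ satisfy $\|u-y\|^2\le d+b$;

(c) if $\|x-y\|^2\le d$, then some $u\in\Gamma$ satisfies both inequalities.

Indeed, in (c) any point of the half-ball $\|u-x\|^2\le b$,
$\langle u-x,x-y\rangle\le0$ will do. So each condition fails with probability at
most $e^{-n^2/2}$, and there are $2^{O(n\log n)}$ conditions. Almost surely no
point of $\Gamma$ lies on a boundary sphere, so the points can be made rational.
Hence a finite set $\Gamma$ with these properties can be found from $n$.

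Let $y$ be the first center of the given $d$-ball, and take $u$ from (c). The
$d'$-ball centered at $\hat u$ contains $x$. It is $O(\log n)$-strong by (a). Its
complexity is at most $\sigma n+O(\log n)$ by (b).

2) Call a set \emph{admissible} if it has no more elements than the largest
$d'$-ball. Take $(\xi,Y)$ from Lemma~\ref{light} with $v=n$, $b=(1+\eta)d'$ and
$d_0=(1-2\eta)d$. Then $\Omega\subseteq[-n,n]^n$ and
$\tau=(1+t)^{-n/2}2^{O(\eta n)}$. For $R=\lfloor(\sigma-c_2\eta)n\rfloor$ with large
$c_2$ we again have~\eqref{small}.

Fix $j\le J$, and let $\mathcal P=\mathcal Q$ consist of the sets
$$
\{z\in\Omega\mid f_j(\hat z)=B,\ \hat z\in B\},\qquad B\text{ admissible}.
$$
They are disjoint, and at most $|X_n|$ of them are nonempty. Each has volume at
most $|B|n^{-n}\le V((\sqrt{d'}+1/n)^2)\le V(b)$. So the family is
$(\tau,3\beta)$-light and we can take $\gamma=(b/n)^{n/2}$. By
Lemma~\ref{codebook}, the largest $\nu$-measure of a union of $2^{R+1}$ of these
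sets has expectation at most $5\beta$.

Sum over $j$, and add the expected $\hat\nu$-measure of the points outside the
$d$-balls centered at $\hat Y_1,\dots,\hat Y_{2^k}$. The total is at most
$(5J+1)\beta<1$. Hence there are $2^k$ $d$-balls with the following property. For
every family of at most $2^{R+1}$ admissible sets, the union of the balls has a
point $x$ that no $f_j$ maps to a member of the family containing $x$.

Given the $f_j$ this property is decidable, since only the sets in their ranges
matter. In the first collection that has it, every ball has complexity at most
$k+\eps+O(\log n)\le\kappa n$. It remains to apply the property to the family of
all admissible sets of complexity at most $R$.
\end{proof}

Two questions remain. Our list algorithm uses exhaustive search, and we do not
know whether the rate $\rho$ can be attained in polynomial time. We also do not
know the optimal rate for Hamming balls. By Theorem~\ref{general} the second
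question is purely combinatorial.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{online}]
We use multiplicative updates with exponential prices, as in on-line covering
and packing~\cite{aaabn,abfp}. The passage from a randomized strategy to a
deterministic one is a standard game argument, used for a covering game
in~\cite{rdf}.

\emph{Step 1: A fractional solution.}
Every pair $(i,B)$ has a weight, initially $1/(2M|\B|)$. Let $z(x)$ be the total
weight of the pairs that serve $x$. Initially $z(x)\le1/2$. Let $\ell_i$ be the
total weight of the pairs with first component $i$, and put
$$
T=4\lambda N_1,\qquad\pi_i=e^{\ell_i/T},\qquad\Phi=\sum_i\pi_i.
$$
Initially $\Phi\le2M$. When $x$ arrives, repeat the following step while
$z(x)<1$: simultaneously multiply the weight of each pair $(i,B)$ that serves $x$
by $1+1/\pi_i$. All weights stay below $2$.

Let $z_i(x)$ be the part of $z(x)$ that comes from the pairs with first component
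$i$. A step increases $\ell_i$ by $z_i(x)/\pi_i<1$. So it increases $\pi_i$ by at
most $2z_i(x)/T$, and $\Phi$ by at most $2/T$.

Consider any moment, and fix a set of pairs of load at most $\lambda$ that serves
all elements presented so far. Each past step multiplied the weight of some pair
$(i,B)$ from this set by at least $1+1/\pi_i\ge2^{1/\pi_i}$. Here $\pi_i$ is the
current value, since the $\pi_i$ never decrease. A weight can grow by a factor of
at most $4M|\B|\le2^{N_1}$, so this pair took part in at most $\pi_iN_1$ steps.
Hence there have been at most $\lambda N_1\Phi$ steps, and
$$
\Phi\le2M+2\lambda N_1\Phi/T=2M+\Phi/2.
$$
Thus $\Phi\le4M$ at all times. The number of steps is therefore bounded, and
$\ell_i\le T\ln(4M)\le4\lambda N_1^2$.

\emph{Step 2: Rounding.}
Whenever the weight of a pair grows by $\delta$, add this pair with probability
$1-e^{-4N_1\delta}$, using a fresh coin. Fix a deterministic strategy of the
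adversary, which may depend on the pairs added.

Let $I_x$ be the indicator that no added pair serves $x$. Then
$I_xe^{4N_1z(x)}$ is a martingale with initial value at most $e^{2N_1}$. So the
probability that at some moment $z(x)\ge1$ and $I_x=1$ is at most
$e^{-2N_1}\le1/(8|X|)$.

Let $g_i$ be the number of added pairs with first component $i$. Since
$2-e^{-u}\le e^u$, the process $2^{g_i}e^{-4N_1\ell_i}$ is a supermartingale. At
the end of the game we thus have
$\E2^{g_i}\le e^{16\lambda N_1^3}\le2^{24\lambda N_1^3}$. Hence
$g_i>25\lambda N_1^3$ with probability at most $2^{-N_1}\le1/(8M)$.

\emph{Step 3: Removing the coins.}
The randomized strategy wins with probability at least $3/4$ against every
deterministic strategy of the adversary. So the adversary has no winning
strategy. The game in which he presents elements and we add pairs is finite and
has perfect information. Therefore we have a deterministic winning strategy, and
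exhaustive search finds it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{allsets}]
For each string $p$ of length at most $n/2-2$, let $E_p$ be the set of
$x\in\{0,1\}^n$ such that $f_j(x)=p$ for some $j$. Then $\sum_p|E_p|\le J2^n$. Run
all these $p$ in parallel. When $p$ prints a set $B$ of size at most $2^{n/2}$,
delete the strings of $E_p\cap B$. Fewer than $2^{n-1}$ strings are ever deleted.

We maintain a sequence of $2^{n/2}$ strings, with repetitions allowed. When it is
chosen, none of its terms is deleted, and for every $p$ at most
$12\cdot2^{-n/2}|E_p|+n$ terms lie in $E_p$. By the Chernoff bound a random
sequence of undeleted strings has this property with positive probability, so we
can take the first suitable one. When all terms have been deleted, we choose a
new sequence.

Each $p$ causes a deletion at most once. So the total number of terms deleted
from current sequences is at most $(12J+n)2^{n/2}$, and the sequence is replaced
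at most $12J+n$ times. The last sequence is determined by its number and the list
of the $f_j$. Hence the set of its terms has complexity at most
$2\eps+O(\log n)$. One of these terms is never deleted, and it is the required
string $x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ag} R. Ahlswede, P. G\'acs. Spreading of sets in product spaces and
hypercontraction of the Markov operator. \emph{Ann. Probab.} 4, 1976.
\bibitem{aaabn} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online
set cover problem. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{abfp} Y. Azar, U. Bhaskar, L. Fleischer, D. Panigrahi. Online mixed
packing and covering. \emph{Proc. SODA}, 2013.
\bibitem{bmvz} B. Bauwens, A. Makhlin, N. Vereshchagin, M. Zimand. Short lists
with short programs in short time. arXiv:1301.1547.
\bibitem{bz} B. Bauwens, M. Zimand. Universal almost optimal compression and
Slepian--Wolf coding in probabilistic polynomial time. arXiv:1911.04268.
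\bibitem{br} M. Braverman, A. Rao. Information equals amortized communication.
\emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{dct} A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities.
\emph{IEEE Trans. Inf. Theory} 37, 1991.
\bibitem{gtv} P. G\'acs, J. Tromp, P. Vit\'anyi. Algorithmic statistics.
\emph{IEEE Trans. Inf. Theory} 47, 2001.
\bibitem{hop} A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric
universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.
\bibitem{kz} I. Kontoyiannis, R. Zamir. Mismatched codebooks and the role of
entropy-coding in lossy data compression. arXiv:cs/0511009.
\bibitem{le} C. T. Li, A. El Gamal. Strong functional representation lemma and
applications to coding theorems. \emph{IEEE Trans. Inf. Theory} 64, 2018.
\bibitem{ll} E. Lieb, M. Loss. \emph{Analysis}, 2nd edition. AMS, 2001.
\bibitem{mil} A. Milovanov. Algorithmic statistics: normal objects and universal
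models. arXiv:1512.04510.
\bibitem{newman} I. Newman. Private vs. common random bits in communication
complexity. \emph{Inf. Process. Lett.} 39, 1991.
\bibitem{od} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{sssk} A. Sanderovich, S. Shamai, Y. Steinberg, G. Kramer. Communication
via decentralized processing. \emph{IEEE Trans. Inf. Theory} 54, 2008.
\bibitem{stam} A. J. Stam. Some inequalities satisfied by the quantities of
information of Fisher and Shannon. \emph{Information and Control} 2, 1959.
\bibitem{nkv} N. Vereshchagin. Algorithmic minimal sufficient statistics: a new
approach. \emph{Theory Comput. Syst.} 58, 2016.
\bibitem{vs} N. Vereshchagin, A. Shen. Algorithmic statistics: forty years later.
arXiv:1607.08077.
\bibitem{rdf} N. Vereshchagin, P. Vit\'anyi. Rate distortion and denoising of
individual data using Kolmogorov complexity. arXiv:cs/0411014.
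\bibitem{wbo} X. Wu, L. P. Barnes, A. \"Ozg\"ur. ``The capacity of the relay
channel'': solution to Cover's problem in the Gaussian case. \emph{IEEE Trans.
Inf. Theory} 65, 2019.
\bibitem{zf} R. Zamir, M. Feder. On universal quantization by randomized
uniform/lattice quantizers. \emph{IEEE Trans. Inf. Theory} 38, 1992.
\bibitem{ziv} J. Ziv. On universal quantization. \emph{IEEE Trans. Inf. Theory}
31, 1985.
\end{thebibliography}

\end{document}
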